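# Sharp exponents for the variational bias in general state space models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decoder obtained by maximizing the evidence lower bound of a state space model over a family of backward variational kernels. When this family approximates the exact backward kernels within $\epsilon$ in Kullback–Leibler divergence, the excess risk bound of Gassiat and Le Corff (2023) contains a bias term $(T+1)\epsilon$ for sequences of length $T+1$. We determine how far this term can be reduced for the Kullback–Leibler error of the decoder. We work with well-specified, nondegenerate models whose log-densities are bounded and smooth in the parameter, and with encoders whose logits are bounded.

The answer depends on the geometry of the variational family and not on its dimension. For arbitrary families, neither the order nor the leading constant can be improved. If the logits form a convex set, the worst-case order is $(T+1)\epsilon^{3/2}$. If this set is also symmetric, and accuracy $\epsilon$ is reached in the set scaled by one half, the order is $(T+1)\epsilon^{2-1/s}$ for decoders with $s\ge3$ derivatives and $(T+1)\epsilon^2\log^2(1/\epsilon)$ for analytic decoders. For finite state spaces and trained networks whose logit error is $O(N^{-\alpha})$ at every size $N$, with $\alpha(1-1/s)>1/2$, the order is $(T+1)N^{-2\alpha-1}$ for most sizes. Each upper bound is nonasymptotic and is matched by an example.

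## 1 Introduction

A variational autoencoder for sequential data fits two objects at once: a state space model, the decoder, and an approximation of its smoothing distribution, the encoder. Campbell et al. (2021) and Chagneux et al. (2024) build the encoder from backward Markov kernels, which reproduces the dependence structure of the exact posterior. Since the evidence lower bound (ELBO) differs from the loglikelihood, the fitted decoder is in general biased, even with unlimited data.

Building on Tang and Yang (2021), Gassiat and Le Corff (2023) proved an oracle inequality for this procedure. Their Corollary 3.2 concerns $n$ independent sequences drawn from the decoder with parameter $\theta^*$. It assumes that, for every $\theta$, some encoder has all its kernels within $\epsilon$ of the exact ones (their Assumption H7). It implies that, with high probability and for every $\gamma>0$,
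$$
\mathrm{KL}\big(P^Y_{\theta^*}\,\|\,P^Y_{\widehat\theta}\big)\le(1+\gamma)(T+1)\epsilon+\text{a term that vanishes as } n\to\infty . \tag{1}
$$
The approximation assumption is made for every $\theta$, but the proof uses it only at $\theta^*$. This leaves room for improvement, because the bias comes from the variation of the variational gap with $\theta$ rather than from its size (Turner and Sahani, 2011).

Several works bear on this question. Westling and McCormick (2019) study variational estimators as profile $M$-estimators. Frazier et al. (2023) relate their consistency in state space models to the vanishing of the average gap. Plummer (2026) shows that posterior functionals in the tangent space of a variational family have second-order bias. The underlying idea, that a bias can be a product of two approximation errors, is classical in semiparametric statistics (Newey et al., 2004). Such arguments need the relevant score to be close to the tangent space. We know of no earlier result that derives this from a bound on the gap, or that identifies the resulting exponents.

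In this paper we find these exponents for decoders with bounded, smooth log-densities and encoders with bounded logits. The risk bounds also require a well-specified model, an interior $\theta^*$, and a Kullback–Leibler divergence that grows quadratically around $\theta^*$.

- We replace $\epsilon$ in (1) by a multiple of $\epsilon^{3/2}$ for convex families of logits. For symmetric convex families whose constraint is slack, we obtain $\epsilon^{2-1/s}$, or $\epsilon^2\log^2(1/\epsilon)$ in the analytic case. The constants do not depend on $n$, on $T$, or on the dimension of the family; see Theorems 3.1 and 3.2.
- Networks with trained hidden units are not convex. On finite state spaces, if the logit error is $O(N^{-\alpha})$ at every size $N$ and $\alpha(1-1/s)>1/2$, we gain one power of $N$ over (1) for most sizes; see Theorem 3.4.
- We show that all these orders are attained, and that exceptional network sizes do occur. Without a geometric assumption, (1) is optimal, including its leading constant; see Theorem 3.5.

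Section 2 describes the model and the estimator. Section 3 gives the assumptions, the upper and lower bounds, and some applications. Section 4 discusses their limits. Appendices A and B contain the supporting proofs, and Appendix C checks the assumptions in the examples.

## 2 Model and variational estimator

Let $(\mathsf X,\mathcal X,\mu)$ be a probability space, and let $\Theta\subset\mathbb R^{d_\theta}$ be compact and convex, with diameter at most $d_0$. The hidden chain $X_{0:T}$ has initial density $\zeta$ and transition density $m_\theta$ with respect to $\mu$. Given the chain, the observations are independent, and $Y_t$ has density $y\mapsto g^y_\theta(X_t)$ with respect to a measure $\nu$ on $\mathsf Y$. We write $P_\theta^Y$ for the law of $Y_{0:T}$ and $L^{y_{0:T}}_T(\theta)$ for its density.

Let $\phi_{\theta,t}$ be the filtering density at time $t$; its dependence on the observations is left implicit. Define probability densities in $x$ by
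$$
b_{\theta,t}(x',x)\propto\phi_{\theta,t}(x)\,m_\theta(x,x')\quad(0\le t<T),\qquad b_{\theta,T}(x',x)=\phi_{\theta,T}(x).
$$
The smoothing distribution $\Phi_\theta^{y_{0:T}}$ has density $\prod_{t=0}^Tb_{\theta,t}(x_{t+1},x_t)$, where $x_{T+1}$ is a dummy variable.

A *logit* is a collection $u=(u_t(x',x,y_{0:T}))_{0\le t\le T}$ of bounded measurable functions, where $u_T$ does not depend on $x'$. It defines backward kernels
$$
q^u_t(x',x)=\frac{\exp u_t(x',x,y_{0:T})}{\int\exp u_t(x',z,y_{0:T})\,\mu(\mathrm dz)}
$$
and an encoder $Q_u^{y_{0:T}}$ with density $\prod_{t=0}^Tq^u_t(x_{t+1},x_t)$. Fix $x_\circ\in\mathsf X$. The exact posterior has logit
$$
\beta_{\theta,t}(x',x)=\log b_{\theta,t}(x',x)-\log b_{\theta,t}(x',x_\circ).
$$

Given sequences $Y^1_{0:T},\dots,Y^n_{0:T}$, the loglikelihood and the variational gap per observation are
$$
\ell_n(\theta)=\frac1{n(T+1)}\sum_{i=1}^n\log L_T^{Y^i_{0:T}}(\theta),\qquad
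\Gamma(\theta,u)=\frac1{n(T+1)}\sum_{i=1}^n\mathrm{KL}\Big(Q_u^{Y^i_{0:T}}\,\Big\|\,\Phi_\theta^{Y^i_{0:T}}\Big).
$$
The normalized ELBO is $\ell_n(\theta)-\Gamma(\theta,u)$. For a family $\mathcal U$ of logits, $(\widehat\theta,\widehat u)$ denotes any maximizer of it over $\Theta\times\mathcal U$.

## 3 Main results

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\partial_e$ for the derivative in $\theta$ along a vector $e$, and $\Theta_r$ for the set of points whose closed ball of radius $r$ lies in $\Theta$. Throughout, $r\in(0,1]$ is fixed.

Let $\omega=(i,t,x')$. At a given $\omega$, a logit is a function of $x$ alone, and $q^u_\omega$ and $b_{\theta,\omega}$ are probability densities in $x$. Let $\varpi$ be the law of $\omega$ when $i$ and $t$ are uniform and $x'\sim\mu$. Let $\varpi_u$ be its law when, for $t<T$, $x'$ is instead distributed as $X_{t+1}$ under $Q_u^{Y^i_{0:T}}$. The chain rule gives
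$$
\Gamma(\theta,u)=\int\mathrm{KL}(q^u_\omega\,\|\,b_{\theta,\omega})\,\varpi_u(\mathrm d\omega). \tag{2}
$$
For logits $v,v'$, set
$$
\|v\|^2=\int\mathrm{Var}_\mu(v)\,\mathrm d\varpi,\qquad\langle v,v'\rangle_u=\int\mathrm{Cov}_{q^u_\omega}(v,v')\,\varpi_u(\mathrm d\omega).
$$
The letters $C$ and $c$ denote positive constants that depend only on $r$, $d_0$ and the constants in the assumptions in force. They never depend on $n$, $T$, $\epsilon$, $d_\theta$ or the dimension of $\mathcal U$.

### 3.2 Assumptions

The first assumption is a smooth version of the strong mixing setting used for compact spaces in Appendix D of Gassiat and Le Corff (2023).

**H1.** There are $B\ge1$ and an integer $s\ge3$ such that $|\log\zeta|$, $|\log m_\theta|$ and $|\log g^y_\theta|$ are bounded by $B$. The last two logarithms are $C^s$ in $\theta$, and their derivatives of orders $1$ to $s$ are bounded by $B$ in operator norm.

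**H1′.** H1 holds, and $\log m_\theta$ and $\log g^y_\theta$ extend holomorphically, with modulus at most $B$, to the points of $\mathbb C^{d_\theta}$ within distance $1/B$ of $\Theta$.

**H2.** All $u\in\mathcal U$ satisfy $\|u\|_\infty\le R$. There is $\epsilon\in(0,1/2]$ such that, for every $\theta\in\Theta$, some $u_\theta\in\mathcal U$ satisfies
$$
\mathrm{KL}\big(q_t^{u_\theta}(x',\cdot)\,\|\,b_{\theta,t}(x',\cdot)\big)\le\epsilon\qquad\text{for all }t,\ x',\ y_{0:T}.
$$

The second part of H2 is Assumption H7 of Gassiat and Le Corff, with their condition on the terminal law read at $\theta$. Our proofs use only its consequence $\Gamma(\theta,u_\theta)\le\epsilon$.

**H3.** The sequences are independent with law $P^Y_{\theta^*}$, where $\theta^*\in\Theta_{2r}$. There is $\lambda>0$ such that, for all $\theta\in\Theta$,
$$
K(\theta):=\frac{\mathrm{KL}(P^Y_{\theta^*}\,\|\,P^Y_\theta)}{T+1}\ge\lambda|\theta-\theta^*|^2 .
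$$

We consider two geometric conditions on the family.

**(C)** $\mathcal U$ is convex.

**(S)** $\mathcal U$ is convex, $\mathcal U=-\mathcal U$, and the logits $u_\theta$ in H2 can be chosen in $\frac12\mathcal U$.

Condition (S) describes a linear space cut by a symmetric constraint that is not binding for approximation. Define
$$
\delta(\epsilon)=\begin{cases}\epsilon^{3/4}&\text{under (C)},\\ \epsilon^{1-1/(2s)}&\text{under (S)},\\ \epsilon\log(1/\epsilon)&\text{under (S) and H1}'.\end{cases}
$$

For networks with trained hidden units, we replace H2 by the following condition.

**(N)** There are sets $U_1\subset U_2\subset\cdots$ of measurable functions $f$, with the same arguments as a logit, that vanish at $x=x_\circ$. Each $U_M$ is stable under scalar multiplication, and $U_M+U_{M'}\subset U_{M+M'}$. There are $A,\alpha>0$ such that, for all $M\ge1$ and $\theta\in\Theta$, some $f\in U_M$ satisfies $\|f-\beta_\theta\|_\infty\le AM^{-\alpha}$. The encoders of size $N$ have logits
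$$
[f]=\max(-R,\min(f,R)),\qquad f\in U_N,
$$
where $R\ge6B+2$.

Lemma B.1 gives $\|\beta_\theta\|_\infty\le6B$. By Hoeffding's lemma, the encoders of size $N$ therefore satisfy the bound in H2 with $\epsilon_N=A^2N^{-2\alpha}/2$. We write $\alpha_s=\alpha(1-1/s)$.

### 3.3 Upper bounds and consequences

Our first result says that the ELBO maximizer nearly solves the likelihood equation. It makes no assumption on the data.

**Theorem 3.1.** *Assume H1, H2, and either (C) or (S). For every sample, if $\widehat\theta\in\Theta_r$, then*
$$
|\nabla\ell_n(\widehat\theta)|\le C\,\delta(\epsilon).
$$

*Proof.* Write $\theta=\widehat\theta$, $u=\widehat u$, $\rho=u-\beta_\theta$ and $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_u$. Optimality gives $\Gamma(\theta,u)\le\Gamma(\theta,u_\theta)\le\epsilon$. By Proposition A.1(i),
$$
\|\rho\|\le C\sqrt\epsilon,\qquad\|u_{\theta'}-\beta_{\theta'}\|\le C\sqrt\epsilon\quad\text{for all }\theta'\in\Theta. \tag{3}
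$$
Fix a unit vector $e$ and define
$$
\psi(z)=\langle\rho,\ \beta_{\theta+ze}-\beta_\theta\rangle,\qquad|z|\le r.
$$
Since $\theta$ is interior, $\partial_e\ell_n(\theta)=\partial_e\Gamma(\theta,u)$. Proposition A.1(iii) then gives
$$
|\partial_e\ell_n(\theta)|\le|\psi'(0)|+C\epsilon .
$$
By (3) and Lemma B.1, the derivatives of $\psi$ of orders $1$ to $s$ are bounded by $C\sqrt\epsilon$. We now show that the values of $\psi$ obey much stronger bounds.

Let $w\in\mathcal U$. By convexity, $u+\tau(w-u)\in\mathcal U$ for $\tau\in[0,1]$. Apply Proposition A.1(ii), divide by $\tau$ and let $\tau\downarrow0$. Since $u$ minimizes $\Gamma(\theta,\cdot)$, we obtain
$$
\langle\rho,w-u\rangle\ge-C\epsilon. \tag{4}
$$
Put $\theta'=\theta+ze$ and take $w=u_{\theta'}$. Then
$$
w-u=(\beta_{\theta'}-\beta_\theta)+(u_{\theta'}-\beta_{\theta'})-\rho,
$$
so (3) and (4) give $\psi(z)\ge-C\epsilon$.

Under (S) we may also take $w=(3u_\theta-u_{\theta'})/2$, which belongs to $\mathcal U$. By (3), $w-u$ differs from $-(\beta_{\theta'}-\beta_\theta)/2$ by at most $C\sqrt\epsilon$ in the seminorm $\|\cdot\|$. Hence $\psi(z)\le C\epsilon$ as well.

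It remains to interpolate, using the classical arguments of Landau, Kolmogorov and Bernstein.

*Under (C).* For $0<h\le r$,
$$
-C\epsilon\le\psi(\pm h)\le\pm h\psi'(0)+C\sqrt\epsilon\,h^2 .
$$
Taking $h=r\epsilon^{1/4}$ gives $|\psi'(0)|\le C\epsilon^{3/4}$.

*Under (S).* Choose $a_0,\dots,a_{s-1}$ such that
$$
\sum_{k=0}^{s-1}a_kp(k)=p'(0)\quad\text{for every polynomial }p\text{ of degree less than }s. \tag{5}
$$
For $h\le r/s$, Taylor's formula yields
$$
|\psi'(0)|\le\frac1h\Big|\sum_ka_k\psi(kh)\Big|+C\sqrt\epsilon\,h^{s-1}\le C\Big(\frac\epsilon h+\sqrt\epsilon\,h^{s-1}\Big).
$$
Take $h=(r/s)\epsilon^{1/(2s)}$.

*Under (S) and H1′.* By Lemma B.1(iv), $\psi$ is holomorphic and bounded by $C$ on a disc $|z|<r_1$. Put $r_2=\min(r,r_1/2)$. The Taylor polynomial $p_k$ of degree $k\ge1$ satisfies $|\psi-p_k|\le C2^{-k}$ on $[-r_2,r_2]$. Bernstein's inequality for polynomials gives
$$
|\psi'(0)|=|p_k'(0)|\le\frac k{r_2}\max_{[-r_2,r_2]}|p_k|\le Ck(\epsilon+2^{-k}).
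$$
Take $k=\lceil\log_2(1/\epsilon)\rceil$. ∎

**Theorem 3.2.** *Assume H1–H3, and let $\xi>0$. With probability at least $1-2e^{-\xi}$, the following statements hold.*

*(a) For any family $\mathcal U$ and any $\gamma\in(0,1]$,*
$$
\mathrm{KL}\big(P^Y_{\theta^*}\,\|\,P^Y_{\widehat\theta}\big)\le(1+\gamma)(T+1)\epsilon+C\,\frac{d_\theta+\xi}{\gamma n}.
$$
*(b) Under (C) or (S),*
$$
\mathrm{KL}\big(P^Y_{\theta^*}\,\|\,P^Y_{\widehat\theta}\big)\le C\Big\{(T+1)\,\delta(\epsilon)^2+\frac{d_\theta+\xi}n\Big\}.
$$

*Proof.* Let $W=\sup_\Theta|\nabla(\ell_n+K)|$. By Lemma B.2, with the stated probability,
$$
W^2\le C\,\frac{d_\theta+\xi}{n(T+1)}.
$$
Comparing $(\widehat\theta,\widehat u)$ with $(\theta^*,u_{\theta^*})$ gives $\ell_n(\widehat\theta)\ge\ell_n(\theta^*)-\epsilon$. Therefore
$$
K(\widehat\theta)\le W|\widehat\theta-\theta^*|+\epsilon\le W\sqrt{K(\widehat\theta)/\lambda}+\epsilon,
$$
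and Young's inequality proves (a). Part (b) follows from Theorem 3.1 and Proposition A.2, since $\epsilon\le C\delta(\epsilon)$. ∎

Part (a) has the same bias term as (1). Part (b) is the improvement.

**Corollary 3.3.** *Assume H1–H3 and either (C) or (S), with fixed constants and fixed $d_\theta$. Let $\widehat\theta^{\,\mathrm{ML}}$ maximize $\ell_n$. If $n(T+1)\to\infty$ and $\epsilon\to0$, then, with probability tending to one,*
$$
|\widehat\theta-\widehat\theta^{\,\mathrm{ML}}|\le C\delta(\epsilon).
$$

*Proof.* H3 gives $\nabla^2K(\theta^*)\succeq2\lambda I$. By Lemma B.2, $\nabla^2(\ell_n+K)(\theta^*)\to0$ in probability. The third derivatives of $\ell_n$ are bounded by Lemma B.1. Thus, with probability tending to one, $\nabla^2\ell_n\preceq-\lambda I$ on a fixed ball around $\theta^*$ contained in $\Theta_r$. By Proposition A.2, both estimators lie in this ball with probability tending to one. Then $\lambda|\widehat\theta-\widehat\theta^{\,\mathrm{ML}}|\le|\nabla\ell_n(\widehat\theta)|$, and Theorem 3.1 applies. ∎

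For $T\ge1$, the bias term in (1) is negligible against $1/n$ when $\epsilon=o(1/(nT))$. Under (C), the weaker condition $\epsilon=o((nT)^{-2/3})$ already makes the two estimators agree up to $o_P((nT)^{-1/2})$. Under (S) and H1′, it suffices that $\epsilon\log(1/\epsilon)=o((nT)^{-1/2})$.

We now turn to trained networks. A maximizer need not exist there, so we allow a small optimization error.

**Theorem 3.4.** *Assume H1, H3 and (N), with $\mathsf X$ finite and $\alpha_s\ne1/2$. Let $\gamma\in(0,1)$, $\xi>0$ and $N_0\ge1$. For each $N$, let $(\widehat\theta_N,\widehat f_N)\in\Theta\times U_N$ have normalized ELBO within $N^{-2\alpha-1}$ of the supremum at size $N$. With probability at least $1-2e^{-\xi}$, for all but at most $\gamma N_0$ of the sizes $N\in[N_0,2N_0)$,*
$$
\mathrm{KL}\big(P^Y_{\theta^*}\,\|\,P^Y_{\widehat\theta_N}\big)\le C\Big\{(T+1)\,N^{-2\alpha-\min(1,2\alpha_s)}+\frac{d_\theta+\xi}n\Big\}.
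$$
*The exceptional sizes may depend on the sample. The constant $C$ also depends on $\gamma$ and on $\min_x\mu(\{x\})$, which is assumed positive.*

The bias term is of order $(T+1)\epsilon_N/N$ if $\alpha_s>1/2$, and of order $(T+1)\epsilon_N^{2-1/s}$ if $\alpha_s<1/2$. The proof measures what could be gained by adding units, an idea from greedy approximation (Jones, 1992; Barron, 1993).

*Proof.* **Step 1: good sizes.** Set
$$
F_N=\inf_{\theta\in\Theta,\,f\in U_N}\{\Gamma(\theta,[f])-\ell_n(\theta)\}.
$$
This sequence is nonincreasing, and $0\le F_N+\max\ell_n\le\epsilon_N$. Put $\Lambda=\epsilon_{N_0}/(\gamma N_0)$. Call $N\ge N_0$ *bad* if $F_N-F_{N+M}>\Lambda M$ for some $M\ge1$.

Take the first bad size $N_1$, with a corresponding $M_1$. Then take the first bad size $N_2\ge N_1+M_1$, and continue. The disjoint intervals $[N_k,N_k+M_k)$ cover all bad sizes, and $\Lambda\sum_kM_k\le\epsilon_{N_0}$. There are therefore at most $\gamma N_0$ bad sizes.

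Fix a size $N\in[N_0,2N_0)$ that is not bad. Write $\theta=\widehat\theta_N$, $f=\widehat f_N$, $u=[f]$, $\rho=u-\beta_\theta$ and $\Gamma=\Gamma(\theta,u)$. Near-optimality gives
$$
\Gamma\le CN^{-2\alpha},\qquad\ell_n(\theta)\ge\ell_n(\theta^*)-CN^{-2\alpha}. \tag{6}
$$
Since $N$ is not bad,
$$
\Gamma(\theta,[f+v])\ge\Gamma-CMN^{-2\alpha-1}\quad\text{for all }M\ge1,\ v\in U_M. \tag{7}
$$

**Step 2: adding units.** Let $v\in U_M$ with $\|v\|_\infty\le1$, and put $\tilde v=[f+v]-[f]$. Then $|\tilde v|\le|v|$, and $\tilde v=v$ at every $\omega$ where $\max_x|f|\le R-1$.

At any other $\omega$, we have $|\rho|\ge1$ at some state, while $\rho=0$ at $x_\circ$. Since $\mathsf X$ is finite, $\mathrm{Var}_\mu(\rho)\ge c$ there. By Proposition A.1(i), these $\omega$ have $\varpi_u$-measure at most $C\Gamma$. Applying Proposition A.1(ii) to $\tilde v$ gives
$$
\Gamma(\theta,[f+v])\le\Gamma+\langle\rho,v\rangle_u+C\|v\|_\infty^2+C\|v\|_\infty\Gamma. \tag{8}
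$$
For a bounded nonzero $w\in U_M$ with $M\le2sN$, use (7) and (8) with
$$
v=\pm N^{-\alpha}\sqrt{\frac M{2sN}}\;\frac w{\|w\|_\infty}.
$$
This yields
$$
|\langle\rho,w\rangle_u|\le C\|w\|_\infty\big(\sqrt M\,N^{-\alpha-1/2}+N^{-2\alpha}\big). \tag{9}
$$

**Step 3: approximating the score.** Suppose that $\theta\in\Theta_r$, and fix a unit vector $e$. For $0\le j\le J=\lfloor\log_2N\rfloor$, put $h_j=(r/s)2^{-j\alpha/s}$. By (N), choose $f_{j,k}\in U_{2^j}$ within $A2^{-j\alpha}$ of $\beta_{\theta+kh_je}$. With the coefficients of (5), define
$$
v_j=\frac1{h_j}\sum_{k=0}^{s-1}a_kf_{j,k}\in U_{s2^j}.
$$
Taylor's formula gives
$$
\|v_j-\partial_e\beta_\theta\|_\infty\le C\big(2^{-j\alpha}/h_j+h_j^{s-1}\big)\le C2^{-j\alpha_s}.
$$
Set $v_{-1}=0$. Each difference $v_j-v_{j-1}$ lies in $U_{s2^{j+1}}$ and is bounded by $C2^{-j\alpha_s}$. Apply (9) to these differences, and the Cauchy–Schwarz inequality to $\partial_e\beta_\theta-v_J$:
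$$
|\langle\rho,\partial_e\beta_\theta\rangle_u|\le C\sum_{j=0}^J2^{-j\alpha_s}\big(2^{j/2}N^{-\alpha-1/2}+N^{-2\alpha}\big)+CN^{-\alpha}2^{-J\alpha_s}\le CN^{-\alpha-\min(1/2,\alpha_s)}.
$$

**Step 4: conclusion.** The function $\ell_n-\Gamma(\cdot,u)$ has second derivatives bounded by $C$. At $\theta\in\Theta_r$ it is within $N^{-2\alpha-1}$ of its maximum, so its gradient there is at most $CN^{-\alpha-1/2}$. Proposition A.1(iii) and Step 3 give
$$
|\nabla\ell_n(\theta)|\le CN^{-\alpha-\min(1/2,\alpha_s)}.
$$
We conclude with (6), Proposition A.2 and Lemma B.2. ∎

Finiteness of $\mathsf X$ is used only to control clipping in Step 2. On a general state space, the same proof covers every size that is not bad and for which $\|\widehat f_N\|_\infty\le R-1$.

### 3.4 Lower bounds

For a sequence of exact ELBO maximizers, define the limiting error per observation by
$$
\mathcal B=\liminf_{n\to\infty}\frac{\mathrm{KL}(P^Y_{\theta^*}\,\|\,P^Y_{\widehat\theta})}{T+1}.
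$$

**Theorem 3.5.** *In each statement below, $\mathsf X=\{-1,1\}$, $\mathsf Y$ is finite, $\Theta=[-1,1]$, and H1 and H3 hold for a suitable $\theta^*$. The constants in the assumptions, and $c$, do not depend on $\epsilon$, $N_0$ or $N$. The bounds hold almost surely, for every $T$ and every choice of maximizers.*

*(a) For every $\gamma\in(0,1)$, there is a decoder satisfying H1′ such that, for all small $\epsilon$, some family satisfies H2 and $\mathcal B\ge(1-\gamma)\epsilon$.*

*(b) There is a decoder satisfying H1′ such that, for all small $\epsilon$, some family satisfies H2 and (C), and $\mathcal B\ge c\epsilon^{3/2}$.*

*(c) For every $s\ge3$ and all small $\epsilon$, there are a decoder and a family satisfying H2 and (S) with $\mathcal B\ge c\epsilon^{2-1/s}$. There are also a decoder satisfying H1′ and a family satisfying H2 and (S) with $\mathcal B\ge c\epsilon^2\log^2(1/\epsilon)$.*

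*(d) For all $s\ge3$, $\alpha>0$ and large $N_0$, there are a decoder and networks satisfying (N) such that $\mathcal B\ge cN^{-2\alpha-\min(1,2\alpha_s)}$ for every $N\in[N_0,2N_0)$.*

*(e) For all $\alpha>0$ and $N\ge2$, there are a decoder satisfying H1′ and networks satisfying (N) such that $\mathcal B\ge cN^{-2\alpha}$ at size $N$.*

Part (a) shows that (1) is optimal, even after the encoder error has been dropped from the left-hand side of the original bound. Parts (b)–(d) match Theorems 3.2(b) and 3.4. Part (e) shows that Theorem 3.4 cannot hold at every size.

*Proof.* **A common construction.** The states are independent and uniform on $\{-1,1\}$. An observation is a triple $y=(j,a,\sigma)$, where $j$ is a label in a finite set and $a,\sigma\in\{-1,1\}$. Under $\nu$, the label has law $\pi$ and the signs are uniform, all independently. Given $\iota\in(0,1]$ and functions $c_j:\Theta\to[-1,1]$, set
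$$
g^y_\theta(x)=\frac{e^{\iota\theta a}}{\cosh(\iota\theta)}\cdot\frac{e^{c_j(\theta)\sigma x}}{\cosh c_j(\theta)} .
$$
Then $\beta_{\theta,t}=c_{j_t}(\theta)\sigma_t(x+1)$, with $x_\circ=-1$. We use the logits $u_t=\varphi_{j_t}\sigma_t(x+1)$, where $\varphi=(\varphi_j)$ ranges over a set $\mathcal V$.

The divergence between the laws on $\{-1,1\}$ with natural parameters $v$ and $w$ is
$$
D(v,w)=\log\cosh w-\log\cosh v-(w-v)\tanh v .
$$
It equals $\frac12(w-v)^2/\cosh^2z$ for some $z$ between $v$ and $w$. In particular,
$$
\tfrac15(w-v)^2\le D(v,w)\le\tfrac12(w-v)^2\qquad(v,w\in[-1,1]). \tag{10}
$$
Here $K(\theta)=D(\iota\theta^*,\iota\theta)$, and the divergence of the kernel at time $t$ is $D(\varphi_{j_t},c_{j_t}(\theta))$.

The ELBO depends on the data only through the label frequencies and the mean of the signs $a$. By the law of large numbers it converges uniformly. Hence, almost surely, every limit point $\bar\theta$ of $\widehat\theta$ minimizes $K+G$, where
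$$
G(\theta)=\min_{\varphi\in\mathcal V}\sum_j\pi_jD(\varphi_j,c_j(\theta)).
$$

Except in (a), we take $\iota=1$ and use the following observation:
$$
|G'|\ge\delta\ \text{ on }(\theta^*-\delta,\theta^*+\delta)\subset\Theta\quad\Longrightarrow\quad\mathcal B\ge\delta^2/5. \tag{11}
$$
Indeed, a minimizer inside this interval would satisfy $|G'(\bar\theta)|=|K'(\bar\theta)|\le|\bar\theta-\theta^*|<\delta$, which is impossible. Now apply (10).

**(a)** Fix $p\in(0,1/4)$. Take two labels with probabilities $(p,1-p)$, and set $\iota=p$, $c_1(\theta)=\theta$ and $c_2=0$. Choose $\eta>0$ with $D(\eta,0)=\epsilon$, and let
$$
\mathcal V=\big([-1,1]\times\{\eta\}\big)\cup\{(0,0)\}.
$$
H2 holds with $\varphi=(\theta,\eta)$, and
$$
G(\theta)=\min\{(1-p)\epsilon,\ p\log\cosh\theta\}.
$$
Choose $\theta^*>0$ with $K(0)=(1-2p)\epsilon$. Since $G(0)=0$, we have $G(\bar\theta)\le K(0)<(1-p)\epsilon$. Thus $p\log\cosh\bar\theta\le K(0)$, and (10) gives $|\bar\theta|\le2\sqrt p\,\theta^*$.

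As $\epsilon\to0$ we have $\theta^*\to0$, so
$$
K(\bar\theta)\ge(1-o(1))(1-2\sqrt p)^2(1-2p)\,\epsilon .
$$
Taking $p$ small proves (a).

**(b)** Take one label, $c_1(\theta)=\theta^2$ and $\mathcal V=[h^2,1]$. H2 holds with $\epsilon=h^4/2$. Since $\partial_vD(v,w)=(v-w)/\cosh^2v$, we have $G(\theta)=D(h^2,\theta^2)$ for $|\theta|<h$. On $[h/4,3h/4]$,
$$
|G'(\theta)|=2\theta\big(\tanh(h^2)-\tanh(\theta^2)\big)\ge h^3/12 .
$$
Apply (11) with $\theta^*=h/2$ and $\delta=h^3/12$.

**(c)** Take one label, $c_1(\theta)=\eta\sin(\theta/h)$ and $\mathcal V=\{0\}$, where $0<\eta\le h\le1/2$. Then H2 and (S) hold with $\epsilon=\eta^2/2$, and $G=\log\cosh c_1$. For $\theta/h\in[\pi/6,\pi/3]$,
$$
G'=c_1'\tanh c_1\ge\frac{\eta^2}{6h}.
$$
With $\theta^*=\pi h/4$, (11) gives $\mathcal B\ge c\eta^4/h^2$. Choose $\eta=h^s$ for the first claim and $\eta=e^{-1/h}$ for the second.

**(d)** Put $m=2N_0$ and $\eta=m^{-\alpha}$.

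Suppose first that $\alpha_s\ge1/2$. Take labels $0,\dots,m$, with $\pi_0=1/2$ and $\pi_j=1/(2m)$ for $j\ge1$. Set $c_0(\theta)=\theta$ and $c_j=\eta$ for $j\ge1$. Let $U_M$ correspond to the vectors $\varphi$ with at most $M$ nonzero coordinates. For $M\le m$, using only coordinate $0$ leaves a logit error of $2\eta\le2M^{-\alpha}$. For $M>m$ the representation is exact. So (N) holds with $A=2$.

Put $\varsigma=\eta/\sqrt m$. For $|\theta|<3\varsigma/5$, (10) gives $\log\cosh\theta<m^{-1}\log\cosh\eta$. At any size $N\le m$, the optimal encoder then spends all its units on the labels $j\ge1$, and
$$
G(\theta)=\tfrac12\log\cosh\theta+\frac{m-N}{2m}\log\cosh\eta .
$$
Hence $G'\ge\varsigma/14$ on $(\varsigma/5,3\varsigma/5)$. With $\theta^*=2\varsigma/5$, (11) gives $\mathcal B\ge c\,m^{-2\alpha-1}$.

If $\alpha_s<1/2$, use the decoder of (c) with $h^s=\eta$. Let $U_M=\{0\}$ for $M\le m$, and allow every $\varphi\in\mathbb R$ for $M>m$. Again (N) holds with $A=2$, and $\mathcal B\ge c\eta^4/h^2=c\,m^{-2\alpha-2\alpha_s}$.

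**(e)** Take two equally likely labels, with $c_0(\theta)=\theta$ and $c_1=\eta=N^{-\alpha}$. Let $U_M$ correspond to the $\varphi_0$-axis for $M<N$, to the union of both axes for $M=N$, and to $\mathbb R^2$ for $M>N$. Then (N) holds with $A=2$. At size $N$, we have $G(\theta)=\frac12\log\cosh\theta$ for $|\theta|<\eta$. Apply (11) with $\theta^*=2\eta/5$ and $\delta=\eta/14$. ∎

In (a), removing the single encoder $(0,0)$ makes the gap independent of $\theta$, so that $\widehat\theta$ is exactly the maximum likelihood estimator. Adding one encoder can thus raise the bias from zero to almost the whole of (1). The mechanism in (a), (d) and (e) resembles the bias caused by model selection (Leeb and Pötscher, 2005).

### 3.5 Applications

**Fixed features.** Suppose that only the last layer of the encoder is trained, on top of a fixed dense or recurrent network. Let $\mathcal U$ be the set of linear combinations of its features that are bounded by $R$. Then (C) holds, and (S) holds as soon as accuracy $\epsilon$ is reached by logits bounded by $R/2$. Theorem 3.2 involves neither the number of features nor any forgetting property of the network that produces them.

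**Finite windows.** Let $\mathsf X$ and $\mathsf Y$ be finite, and assume H1′ and H3. Let $\mathcal U$ consist of all logits bounded by $12B$ for which $u_t$ depends only on the last $L$ observations up to time $t$. Restarting the filter at the beginning of the window gives logits in $\frac12\mathcal U$. By Lemma B.1(iii), H2 and (S) hold for large $L$ with $\epsilon=C(1-\kappa)^{2L}$, where $\kappa=e^{-6B}$.

The bias bound improves from order $(T+1)(1-\kappa)^{2L}$ to order $(T+1)L^2(1-\kappa)^{4L}$. Asymptotically, this halves the window length needed to bring the bound below $1/n$.

**Ensembles of trained encoders.** Let $\mathcal U_0$ be any family satisfying H2, whatever its architecture. The family
$$
\mathcal U=2\,\mathrm{conv}(\mathcal U_0\cup-\mathcal U_0)
$$
satisfies H2, with $R$ doubled, and (S). Its kernels are normalized products of powers of the original kernels. At the price of a constant factor in $\epsilon$, it suffices to keep one encoder for each point of a $\sqrt\epsilon$-net of $\Theta$. Under H1 and H3, maximizing the ELBO over $\theta$ and these powers achieves the rates of (S).

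**Trained hidden layers.** Consider networks of fixed depth with a linear output layer, and let $M$ be their width. Placing two networks side by side adds their outputs and their widths, for both dense and recurrent architectures. The algebraic part of (N) therefore holds once the output at $x_\circ$ is subtracted. On a finite state space, Theorem 3.4 turns a uniform approximation rate for such networks into a bound on the decoder error.

## 4 Discussion

A bound on the variational gap does not by itself determine the order of the decoder bias. With the same accuracy $\epsilon$, the worst-case exponent is $1$ for arbitrary families, $3/2$ for convex families, and $2-1/s$ under (S). The improvements concern the decoder. We do not improve the second term in Corollary 3.2 of Gassiat and Le Corff, which measures the error of the encoder.

The dependence on the nondegeneracy constant $\lambda$ cannot be removed. In the construction of Section 3.4, take one label, $\iota=\eta$, $c_1(\theta)=\eta\theta$, $\mathcal V=\{0\}$ and $\theta^*=1/2$. Then H1′, H2 and (S) hold with $\epsilon=\eta^2/2$, while $\lambda$ is of order $\epsilon$. The minimizer solves $2\tanh(\eta\bar\theta)=\tanh(\eta/2)$, so $\mathcal B$ is of order $\epsilon$.

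Two questions remain open. Our boundedness assumptions exclude untruncated Gaussian kernels on $\mathbb R^d$, and extending Proposition A.1 to them would need moment conditions. Also, our lower bounds are worst-case statements. They use independent hidden states, and in (c)–(e) the decoder varies with the accuracy within fixed regularity bounds. The exact exponent for a fixed decoder and a particular architecture may be larger.

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39.

Campbell, A., Shi, Y., Rainforth, T., and Doucet, A. (2021). Online variational filtering and parameter learning. *Advances in Neural Information Processing Systems*, 34.

Chagneux, M., Gassiat, É., Gloaguen, P., and Le Corff, S. (2024). Additive smoothing error in backward variational inference for general state-space models. *Journal of Machine Learning Research*, 25.

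Frazier, D. T., Loaiza-Maya, R., and Martin, G. M. (2023). Variational Bayes in state space models: inferential and predictive accuracy. *Journal of Computational and Graphical Statistics*, 32.

Gassiat, É. and Le Corff, S. (2023). Variational excess risk bound for general state space models. arXiv:2312.09607.

Han, G. and Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21.

Newey, W. K., Hsieh, F., and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20.

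Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Tadić, V. Z. B. and Doucet, A. (2020). Stability of optimal filter higher-order derivatives. *Stochastic Processes and their Applications*, 130.

Tang, R. and Yang, Y. (2021). On empirical Bayes variational autoencoder: an excess risk bound. *Conference on Learning Theory*.

Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *Journal of Computational and Graphical Statistics*, 28.

## A Additional proofs

**Proposition A.1.** *Assume H1. Let $\|u\|_\infty\le R$ and $\theta\in\Theta$, and write $\rho=u-\beta_\theta$ and $\Gamma=\Gamma(\theta,u)$.*

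*(i) We have $c\|\rho\|^2\le\Gamma\le C\|\rho\|^2$, and $|\langle v,v'\rangle_u|\le C\|v\|\,\|v'\|$ for all logits $v,v'$.*

*(ii) If $\|v\|_\infty\le1$, then*
$$
\Gamma(\theta,u+v)\le\Gamma+\langle\rho,v\rangle_u+C\|v\|^2+C\|v\|_\infty\Gamma .
$$
*(iii) For every unit vector $e$, $\ |\partial_e\Gamma(\theta,u)+\langle\rho,\partial_e\beta_\theta\rangle_u|\le C\Gamma$.*

*Proof.* (i) The kernels $q^u_t$ take values in $[e^{-2R},e^{2R}]$. So do the marginal densities $p^u_t$ of $X_t$ under $Q_u$, and hence so does $\mathrm d\varpi_u/\mathrm d\varpi$. This gives the second inequality, by Cauchy–Schwarz.

At a fixed $\omega$, Taylor's formula for the log-normalizing constant gives
$$
\mathrm{KL}(q^u\,\|\,b_\theta)=\int_0^1(1-z)\,\mathrm{Var}_{q^{u-z\rho}}(\rho)\,\mathrm dz .
$$
All the densities involved are bounded above and below, so these variances are comparable with $\mathrm{Var}_\mu(\rho)$. Integrate and use (2).

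(ii) We have $\|q_t^{u+v}-q_t^u\|_\infty\le C\|v\|_\infty$. The lower bound on $q^u_t$ gives
$$
\|p_t^{u+v}-p_t^u\|_{L^1(\mu)}\le(1-e^{-2R})\,\|p_{t+1}^{u+v}-p_{t+1}^u\|_{L^1(\mu)}+C\|v\|_\infty .
$$
Starting from $t=T$, these distances are bounded by $C\|v\|_\infty$ uniformly in $t$ and $T$. The kernels are bounded, so one more step of the recursion gives the same bound in supremum norm. Consequently,
$$
\varpi_{u+v}\le(1+C\|v\|_\infty)\,\varpi_u .
$$

At a fixed $\omega$, put $k(z)=\mathrm{KL}(q^{u+zv}\,\|\,b_\theta)$. Then
$$
k'(z)=\mathrm{Cov}_{q^{u+zv}}(\rho+zv,\ v).
$$
The second derivative is the variance of $v$ plus the joint cumulant of $(\rho+zv,v,v)$. Since $\rho+zv$ is bounded, $|k''|\le C\,\mathrm{Var}_\mu(v)$ on $[0,1]$. As $k(1)\ge0$, (2) gives
$$
\Gamma(\theta,u+v)\le(1+C\|v\|_\infty)\big\{\Gamma+\langle\rho,v\rangle_u+C\|v\|^2\big\}.
$$
Finally, $|\langle\rho,v\rangle_u|\le C(\Gamma+\|v\|^2)$ by (i), which proves (ii).

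(iii) Fix $\omega$, and write $q=q^u_\omega$, $b=b_{\theta,\omega}$ and $w=\partial_e\beta_\theta$. Then
$$
\partial_e\mathrm{KL}(q\,\|\,b)=-(q-b)(w).
$$
Put $l=\log(q/b)$, which differs from $\rho$ by a constant, and $\bar w=w-q(w)$. We have
$$
(q-b)(w)=q\big((1-e^{-l})\bar w\big)=\mathrm{Cov}_q(\rho,w)-q\big((e^{-l}-1+l)\,\bar w\big).
$$
The function $e^{-l}-1+l$ is nonnegative, and its $q$-integral is $\mathrm{KL}(q\,\|\,b)$. Also, $\bar w$ is bounded by Lemma B.1. Integrating against $\varpi_u$, which does not depend on $\theta$, completes the proof. ∎

**Proposition A.2.** *Assume H1 and H3, and let $W=\sup_\Theta|\nabla(\ell_n+K)|$. Suppose that $\theta\in\Theta$ satisfies $\ell_n(\theta)\ge\ell_n(\theta^*)-\eta$ for some $\eta\ge0$. Suppose also that, for some $\delta\ge0$, $|\nabla\ell_n(\theta)|\le\delta$ in case $\theta\in\Theta_r$. Then*
$$
|\theta-\theta^*|\le C(W+\delta+\eta),\qquad K(\theta)\le C(W+\delta+\eta)^2 .
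$$

*Proof.* Put $\Delta=|\theta-\theta^*|$. The first hypothesis gives
$$
\lambda\Delta^2\le K(\theta)\le W\Delta+\eta. \tag{12}
$$
By Lemma B.1, the derivatives of $K=\mathbb E[\ell_n(\theta^*)-\ell_n]$ up to order three are bounded. Both $K$ and $\nabla K$ vanish at $\theta^*$. Taylor's formula therefore gives
$$
K(\theta)\le C\Delta^2,\qquad\nabla K(\theta)\cdot(\theta-\theta^*)\ge2K(\theta)-C\Delta^3 .
$$
With the constant $C$ of the last inequality, set $r_0=\min(r,\lambda/C)$.

If $\Delta\le r_0$, then $\theta\in\Theta_r$ and $\lambda\Delta\le|\nabla K(\theta)|\le W+\delta$. If $\Delta>r_0$, then (12) gives $\lambda\Delta\le W+\eta/r_0$. ∎

## B Technical results

Estimates of the following type are known; see Tadić and Doucet (2020) for derivatives of filters and Han and Marcus (2006) for analyticity. We prove the versions we need.

Let $\kappa=e^{-6B}$, and let $\mathrm{osc}(f)=\sup_{x,x'}|f(x)-f(x')|$. The logarithms of the unnormalized predictive densities satisfy $a_0=\log\zeta$ and
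$$
a_{t+1}(x')=\log\int e^{A_t(x,x')}\mu(\mathrm dx),\qquad A_t(x,x')=a_t(x)+\log g_\theta^{y_t}(x)+\log m_\theta(x,x'). \tag{13}
$$
Let $\phi^-_{\theta,t}$ be the density of $X_t$ given all the observations except $y_t$.

**Lemma B.1.** *Assume H1. The following statements hold uniformly in $t$, $T$ and the observations.*

*(i) $\|\beta_\theta\|_\infty\le6B$ and $\kappa\le b_{\theta,t}\le1/\kappa$.*

*(ii) The derivatives in $\theta$, up to order $s$, of $\beta_\theta$, $\log b_{\theta,t}$, $\log\phi^-_{\theta,t}$ and $\ell_n$ are bounded by $C$.*

*(iii) If two inputs of the recursion (13) have oscillation at most $2B$, one step contracts the oscillation of their difference by the factor $1-\kappa$.*

*(iv) Under H1′, there is $r_1\ge c$ such that, for $\theta\in\Theta$ and unit $e$, the map $z\mapsto\beta_{\theta+ze}$ is holomorphic and bounded by $C$ on $|z|<r_1$.*

*Proof.* (i) The bounds on $\zeta$ and $m_\theta$ give $\mathrm{osc}(a_t)\le2B$. So $A_t(\cdot,x')$ has oscillation at most $6B$. Now use $b_{\theta,t}(x',\cdot)\propto e^{A_t(\cdot,x')}$ for $t<T$, and $b_{\theta,T}\propto e^{a_T}g_\theta^{y_T}$.

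(ii) The $k$-th derivative of $\log\int e^A\mathrm d\mu$ is the mean of $\partial_e^kA$ under the density proportional to $e^A$, plus a sum of joint cumulants of lower derivatives of $A$. These cumulants have order at least two, so they are bounded in terms of the oscillations of those derivatives.

Suppose that $\sup_t\mathrm{osc}(\partial_e^ja_t)\le C$ for all $j<k$. Since $b_{\theta,t}\ge\kappa$,
$$
\mathrm{osc}(\partial_e^ka_{t+1})\le(1-\kappa)\,\mathrm{osc}(\partial_e^ka_t)+C .
$$
Induction on $k$ bounds these oscillations for all $k\le s$.

The logarithms $a'_t$ of the likelihoods of $y_{t+1:T}$ given $X_t$ satisfy the same type of recursion, run backwards with $m_\theta$ transposed. They obey the same bounds.

By the cumulant formula, normalizing a log-density whose derivatives have bounded oscillation produces one with bounded derivatives. This covers $b_{\theta,t}$, the predictive density, and $\phi^-_{\theta,t}\propto e^{a_t+a'_t}$, and hence also $\beta_\theta$. Finally, $\ell_n$ is an average of logarithms of integrals of $g^{y_t}_\theta$ against predictive densities.

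(iii) Interpolate linearly between the two inputs. The derivative of the output is the integral of their difference against a kernel bounded below by $\kappa$.

(iv) Put $w_t=a_t(\theta+ze)-a_t(\theta)$, so that $w_0=0$. Suppose that $w_t$ is holomorphic on $|z|<r_1\le1/(2B)$, with $\mathrm{osc}(w_t)\le\eta$. By Cauchy's estimate, the change in $\log g^{y_t}_\theta+\log m_\theta$ is $O(|z|)$.

For small $\eta$ and $r_1$, factor out $e^{w_t(x_\circ)}$ in (13) and take the principal logarithm of the remaining integral, which is close to $1$. This shows that $w_{t+1}$ is holomorphic and that
$$
w_{t+1}(x')=\int b_{\theta,t}(x',x)\,w_t(x)\,\mu(\mathrm dx)+O(\eta^2+r_1).
$$
Thus $\mathrm{osc}(w_{t+1})\le(1-\kappa)\eta+C(\eta^2+r_1)$. Choose $\eta$, and then $r_1$, so that the right-hand side is at most $\eta$. Induction on $t$ proves the claim. ∎

**Lemma B.2.** *Assume H1 and H3. With probability at least $1-2e^{-\xi}$,*
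$$
\sup_\Theta|\nabla(\ell_n+K)|\le C\sqrt{\frac{d_\theta+\xi}{n(T+1)}} .
$$
*Moreover, each entry of $\nabla^2(\ell_n+K)(\theta^*)$ is centered, with variance at most $C/(n(T+1))$.*

*Proof.* Replacing $y_t$ by $y'_t$ changes the loglikelihood of a sequence by
$$
\log\int\phi^-_{\theta,t}\,g_\theta^{y'_t}\,\mathrm d\mu-\log\int\phi^-_{\theta,t}\,g_\theta^{y_t}\,\mathrm d\mu .
$$
By Lemma B.1, the first two derivatives of this expression are bounded by $C$.

We use the standard coupling argument for bounded differences (see Paulin, 2015). Since $m_{\theta^*}\ge e^{-B}$, two copies of $(X_t,Y_t)$ can be coupled so that they merge at each step with probability at least $e^{-B}$. They then differ at no more than $e^B$ times on average.

Consider a function of the sample that changes by at most $\eta$ when one observation changes. By the coupling, its Doob martingale for the filtration generated by the pairs $(X^i_t,Y^i_t)$ has increments bounded by $e^B\eta$. By the Azuma–Hoeffding inequality, the centered function is sub-Gaussian with variance proxy $Cn(T+1)\eta^2$. This proves the second assertion.

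It also shows that the centered process $Z(\theta,e)=\partial_e(\ell_n+K)(\theta)$, for $\theta\in\Theta$ and $|e|\le1$, has sub-Gaussian increments with parameter
$$
\frac{C\,(|\theta-\theta'|+|e-e'|)}{\sqrt{n(T+1)}} .
$$
Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) applies. With probability at least $1-2e^{-\xi}$, it bounds the oscillation of $Z$ by $C/\sqrt{n(T+1)}$ times the sum of the entropy integral and $\sqrt\xi$ times the diameter of the index set. This set lies in $\mathbb R^{2d_\theta}$ and has diameter at most $d_0+2$, so its entropy integral is at most $C\sqrt{d_\theta}$. Since $Z(\theta,0)=0$, the first assertion follows. ∎

## C Checking the assumptions in the examples

In Section 3.4, $\zeta=m_\theta=1$ and $|\log g_\theta^y|\le4$. H1 therefore holds as soon as the functions $c_j$ have bounded derivatives up to order $s$. This is clear for the constants, for $\theta$ and for $\theta^2$. It also holds for $h^s\sin(\theta/h)$, uniformly in $h\le1$.

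The function $\log\cosh z$ is holomorphic and bounded on $|z|\le3/2$. H1′ thus holds whenever the $c_j$ are holomorphic and bounded by $3/2$ on a fixed complex neighbourhood of $[-1,1]$. This covers the polynomial examples. It also covers $e^{-1/h}\sin(\theta/h)$, whose modulus is at most $1$ on $|\mathrm{Im}\,\theta|\le1$.

In every example, $|\theta^*|\le1/2$ for the stated range of parameters. By (10), H3 holds with $r=1/4$ and $\lambda=\iota^2/5$.

In (a)–(c), the logits are bounded by $2$ and are linear in $\varphi$, so convexity and symmetry pass from $\mathcal V$ to $\mathcal U$. In (d) and (e), clipping only restricts each $\varphi_j$ to $[-R/2,R/2]$. This interval contains all the optimal values, so the formulas for $G$ are unaffected.

Finally, the example in (a) also satisfies Assumptions H1–H7 of Gassiat and Le Corff (2023). Its state and observation spaces are finite, and its parameter sets are compact. All its one-step log-densities are bounded and Lipschitz in the parameters, uniformly in time. Their Corollary 3.2 therefore applies to it, and Theorem 3.5(a) shows that the leading constant of its bias term cannot be reduced.
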